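# HOW OFTEN MUST A VIRTUAL QUEUE DRAIN? THE PRICE OF ONE-WAY PACING UNDER AN ANYTIME ROI CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Some safe bidding algorithms control return on investment (ROI) with virtual queues that only grow. Such a queue can make bids more cautious, but never bolder. We determine what this costs in a smooth market when the realized ROI deficit may not exceed an allowance $V$ in any of $T$ rounds. For $1\ll V\ll\sqrt T$, the optimal regret of a bidder who never raises her pacing level is $(2+o(1))\lambda\sigma^2T/V$, where $\lambda$ is the shadow price of the ROI constraint and $\sigma^2$ is its per-round variance. If she may raise the level $k$ times, the optimal regret is $\tilde\Theta\big((T/(1+V))^{1/(k+1)}\big)$ for every fixed $k$ and all $0\le V\le\sqrt T$. With zero violation, the successive rates are $T,\sqrt T,T^{1/3},\dots$, and polylogarithmic regret takes $\Theta(\log T/\log\log T)$ raises. The lower bounds hold even if the market is known. The rates are attained with an estimation oracle of cumulative error $\tilde O(\sqrt T)$.

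## 1 INTRODUCTION

An autobidder usually steers a campaign with one number, a pacing level that scales its bids. It lowers the level when the campaign is unprofitable and raises it when there is surplus to spend.

Primal–dual methods move the level in both directions. They obtain $\tilde O(\sqrt T)$ regret, with either $\tilde O(\sqrt T)$ ROI violation or, given a feasibility margin, none (Feng et al., 2023; Balseiro et al., 2024; Aggarwal et al., 2025). The L2FOB framework of Guo et al. (2026) makes a different choice. Its queues accumulate only the positive part of each violation, so they never drain. For fixed estimates, their effect is a ratchet toward caution. The framework bounds the *expected* deficit at each time. An advertiser sees the *realized* deficit, and a ratchet that reacts to bad luck cannot later undo its reaction. We therefore ask:

*What does a queue that never drains cost under a realized anytime ROI constraint, and how many drains remove that cost?*

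We call an increase of the pacing level a **release**. Decreases are free and unlimited. Our contributions are the following.

- **Problem formulation.** We classify pacing rules by their number of releases. The resulting lower bounds do not depend on the potential function, the step sizes or the statistic fed to the queue.
- **Algorithm design.** Our algorithm plans the ROI balance along a polygon circumscribed about a half-ellipse. It follows each side by tightening alone and releases only at the corners.
- **Theoretical guarantees.** We find the optimal exponent for every number of releases, and the optimal constant when there are none. In smooth markets, two releases give $O(T^{1/3}\log T)$ regret with no violation in any round. With $\lceil\log T\rceil$ releases, the regret is $O(\log^2T)$.

## 2 Model and preliminaries

**Safe Pacing.** In round $t$ the bidder chooses a level $a_t\in[0,\bar a]$ from the history $\mathcal F_{t-1}$, which includes her random seed. A level is a map from contexts to bids, such as $b_t=a_tv_t$. She receives a reward and a cost $(r_t,c_t)\in[0,1]^2$. Their conditional law depends only on $a_t$, and their means are $r(a_t)$ and $c(a_t)$. Level $0$ abstains and gives $(0,0)$.

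For an ROI target $\gamma>0$ and an allowance $V\ge0$, define

$$Y_t=r_t-\gamma c_t,\qquad X_t=V+\sum_{j\le t}Y_j,\qquad m(a)=r(a)-\gamma c(a).$$

We call $X_t$ the *balance* and $m_t=m(a_t)$ the *drift*. The noise $\xi_t=Y_t-m_t$ satisfies $|\xi_t|\le K:=1+\gamma$, and $M_t=\sum_{j\le t}\xi_j$.

A rule is **safe** if, with probability one, $X_t\ge0$ for all $t$ and $\sum_tc_t\le B=\rho T$. It has **at most $k$ releases** if, with probability one, $a_{t+1}>a_t$ for at most $k$ values of $t$.

**Assumptions and Baselines.** We study markets in which ROI is the binding constraint.

**Assumption 1 (smooth market)**

1. *The function $c$ is continuous and strictly increasing, and $r=f\circ c$ for a continuous, concave, nondecreasing $f$.*
2. *Some $a^*\in(0,\bar a)$ has $m(a^*)=0$ and $c(a^*)<\rho$. Near $c(a^*)$, the function $f$ is $C^2$ with $f'>0>f''$.*
3. *The variance of $Y_t$ is continuous in the level and positive on $[a^*,\bar a]$. Its value at $a^*$ is $\sigma^2$.*
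4. *At a known level $a_0\in(0,a^*)$, we have $Y_t\ge0$ almost surely.*

Let $\nu^*=r(a^*)$ and $\lambda=f'/(\gamma-f')$, with $f'$ evaluated at $c(a^*)$. Concavity gives $f'<\gamma$, so $\lambda>0$. The function

$$D(a)=\nu^*-r(a)-\lambda m(a)$$

equals $1+\lambda$ times the gap between $f$ and its tangent at $c(a^*)$. Hence $D\ge0$. We define

$$\mathrm{Regret}(T)=T\nu^*+\lambda V-\mathbb E\sum_tr_t=\mathbb E[L],\qquad L:=\sum_tD(a_t)+\lambda X_T. \tag{1}$$

The term $\lambda V$ credits the benchmark with the allowance, so that $L\ge0$ for safe rules. At $V=0$ the benchmark is the usual fluid value $T\nu^*$. Let $\mathcal R_k(T,V)$ be the infimum of (1) over safe rules with at most $k$ releases that know the market.

For small $\delta>0$, choose $a_-<a^*<a_+$ near $a^*$ with $m(a_\pm)=\mp\delta$. By Assumption 1, $m$ is decreasing on $[a_-,\bar a]$. On that interval,

$$C^{-1}m^2\le D\le Cm^2,\qquad |c-c(a^*)|\le C|m|,\qquad \mathrm{Var}(Y)\ge\sigma_0^2 \tag{2}$$

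for some $\sigma_0\in(0,1]$. On $[0,a_-]$ we have $D\ge D(a_-)>0$.

Our learning algorithm uses an oracle of the kind assumed by Guo et al. (2026).

**Assumption 2 (oracle)** *After $t\ge0$ rounds an estimate $\hat m_t$ is available. With probability at least $1-1/T$,*

$$|\hat m_t(a)-m(a)|\le\varepsilon_t:=\sqrt{\ell/(t+1)}\quad\text{for all }a,t.$$

*Here $\ell=K_1\log T$ for a known constant $K_1$, which we may take to be at least $16K^2$.*

Constants $C$ may depend on the market, $\rho$, $\gamma$ and $K_1$. They never depend on $T$, $V$ or $k$.

## 3 Safe Bidding with Few Releases

Algorithm 1 is stated for $\ell\log T\le V\le2\sqrt T$. Section 4.2 adds a warm-up for $V=0$.

---

**Algorithm 1** Polygon Ratchet

**Plan.** Put $\theta=(T/V)^{1/(k+1)}$, $\Gamma=150\ell$ and $y_i=\min\{V\theta^i,\,T/\log T\}$. Let $p_{t+1}$ be the right derivative at $t$ of

$$P(t)=\min_{0\le i\le k}\Big\{\frac{y_i(T-t)}{T}+\frac{\Gamma t}{y_i}\Big\}.$$

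**For** $t=0,\dots,T-1$, with $s=T-t$:

1. **Stop.** If $X_t<\gamma$, or less than one unit of budget remains, or $s\le\ell\log T$, abstain from now on.
2. **Look ahead.** Set $E_t=X_t-V-\sum_{j\le t}p_j$ and $\mu_t=p_{t+1}-E_t/s-\sqrt{\ell/s}$.
3. **Propose.** Set $A_t=\sup\{a:\hat m_t(a)+\varepsilon_t\ge\mu_t\}$, with $\sup\emptyset=0$.
4. **Ratchet.** If $t=0$ or $p_{t+1}\ne p_t$, play $a_{t+1}=A_t$. Otherwise play $a_{t+1}=\min\{a_t,A_t\}$.

---

Step 1 makes the rule safe even when the oracle fails. Since $P$ has at most $k$ corners, there are at most $k$ releases.

- **Planning the balance.** Each line in $P$ is tangent to the half-ellipse $2\sqrt{\Gamma t(T-t)/T}$, which dominates the tracking error. The plan saves surplus early and spends it late. More sides allow gentler slopes and less unspent surplus.
- **Tracking by tightening.** The term $E_t/s$ spreads the current error over the remaining rounds, as in re-solving (Jasin, 2014). The terms $\sqrt{\ell/s}$ and $\varepsilon_t$ make each proposal slightly too bold. Later noise and later estimates can then be absorbed by lowering the level.

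## 4 Main Results and Proof Sketch

**Theorem 1** *Suppose Assumption 1 holds.*

*(a) For all $T\ge1$, $k\ge0$ and $V\ge0$,*

$$1+\mathcal R_k(T,V)\ \ge\ (k+2)^{-C}\Big(\frac{T}{1+V}\Big)^{1/(k+1)}.$$

*(b) Suppose Assumption 2 also holds, $T\ge C$, and either $V=0$ or $\ell\log T\le V\le\sqrt T$. There is a safe rule with at most $k$ releases, which knows the market only through $a_0$ and the oracle, such that*

$$\mathrm{Regret}(T)\ \le\ C(k+1)\Big(\frac{T}{1+V}\Big)^{1/(k+1)}\log T.$$

For $0<V<\ell\log T$, the rule for $V=0$ loses only further logarithmic factors. Thus, for fixed $k$ and all $0\le V\le\sqrt T$,

$$(1+V)\,\mathcal R_k(T,V)^{k+1}=\tilde\Theta(T).$$

For a rule that never releases, we obtain the exact constant.

**Theorem 2** *Under Assumption 1, if $V\to\infty$ and $V=o(\sqrt T)$, then*

$$\mathcal R_0(T,V)=(2+o(1))\,\lambda\sigma^2\,T/V.$$

The optimal rule has a simple queue, the record deficit $Q_t=\max_{j\le t}(V-X_j)$. It plays the level whose drift is approximately $\sigma^2/(V-Q_t)$.

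**Remark 1** *At $V=0$, polylogarithmic regret is possible if and only if $k=\Omega(\log T/\log\log T)$. If $k\le\log T$ and the regret is polylogarithmic, part (a) forces $T^{1/(k+1)}\le(\log T)^{O(1)}$. Part (b) gives the converse.*

We now derive Theorem 1 from three lemmas. Appendix C proves these lemmas and Theorem 2.

### 4.1 Proof of Theorem 1(a)

Fix a safe rule with at most $k$ releases. We first modify the increments at very low levels, where the drift is not monotone and the variance may vanish.

Let $\tilde Y_t=Y_t$ if $a_t\ge a_-$. Otherwise let $\tilde Y_t$ be an independent uniform draw from $\{1,3\}$. Put $\tilde X_t=1+V+\sum_{j\le t}\tilde Y_j$. Then $\tilde X_t\ge1$, and its drift $\tilde m_t$ is nondecreasing between releases. Its noise is bounded by $K$ and has conditional variance at least $\sigma_0^2$. At most $L/D(a_-)$ rounds are modified, so (2) gives

$$1\le\Lambda:=\tilde X_T+\sum_t\tilde m_t^2\le1+CL. \tag{3}$$

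Let $t_0=0$. Let $t_i$ be the $i$-th time with $a_{t+1}>a_t$, or $T$ if there is none. These are stopping times, and $t_{k+1}=T$. We follow the number of remaining rounds per unit of balance,

$$u_i=(T-t_i)/\tilde X_{t_i}.$$

The key lemma says that, between releases, this ratio cannot fall by much more than a factor $\Lambda$.

**Lemma 1** *For $0<\eta\le1/8$ and each $i\le k$, with probability at least $1-4\eta$,*

$$1+u_i\le\eta^{-C}\Lambda\,(1+u_{i+1}).$$

Take $\eta=1/(8(k+1))$. With probability at least $1/2$, all $k+1$ inequalities hold. Since $u_0=T/(1+V)$ and $u_{k+1}=0$, their product gives $\Lambda\ge\eta^C(T/(1+V))^{1/(k+1)}$. Taking expectations in (3) proves part (a). ∎

### 4.2 Proof of Theorem 1(b)

The next two lemmas assume that $\ell\log T\le V\le2\sqrt T$ and that $T$ is large. Write $s=T-t$ and $\bar P(t)=V+\sum_{j\le t}p_j$.

**Lemma 2** *The plan satisfies $|p_t|\le150/\log T$ and $P(T)=\Gamma\max\{\theta,\log T\}$. Moreover,*

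$$17\sqrt{\ell\min(t,s)}\le P(t)\le\bar P(t)\le P(t)+1,\qquad \sum_tp_t^2\le(k+1)(\Gamma\theta+1)+P(T).$$

**Lemma 3** *With probability at least $1-2/T$, Algorithm 1 stops only when $s\le\ell\log T$, and*

$$|E_t|\le16\sqrt{\ell\min(t,s)} \tag{4}$$

*holds up to and including that time. At all earlier times,*

$$a_{t+1}\ge a_-,\qquad |m_{t+1}|\le|p_{t+1}|+17\sqrt{\ell/s}+2\varepsilon_t. \tag{5}$$

**Positive allowance.** Work on the event of Lemma 3. By (2) and (5), the active rounds contribute at most $C\sum_tp_t^2+C\ell\log T$ to $L$. The idle rounds contribute at most $\ell\log T$. The final balance is at most $P(T)+C\ell\log T$.

Since $(k+1)\theta\ge\log(T/V)\ge\frac13\log T$, Lemma 2 gives $L\le C(k+1)\theta\log T$. Off the event we have $L\le CT$, which adds $O(1)$ to the regret.

**Zero allowance.** If $k=0$, abstain throughout. Otherwise put $V'=\max\{T^{1/(k+1)},\ell\log T\}\le\sqrt T$. Play $a_0$ until the balance reaches $V'$, abstaining for good if less than one unit of budget remains. Since $m(a_0)>0$, Azuma's inequality shows that this takes $O(V')$ rounds, except with probability $1/T$.

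Then spend one release and run Algorithm 1 on the remaining rounds, with allowance $V'$ and $k-1$ releases. The analysis above still applies, because the oracle is only more accurate and the warm-up used $o(T)$ time and budget. The warm-up and its overshoot add $O(V')$ to $L$. As $(T/V')^{1/k}\le T^{1/(k+1)}$, part (b) follows. ∎

## 5 Instantiations: Settings, Results, and Comparisons

### 5.1 Second-Price Auctions

Let the value and the highest competing bid $(v,d)$ have a continuous positive density $q$ on $[0,1]^2$. They may be correlated. Level $a$ bids $av$, and a win gives reward $v$ at cost $d$. Then

$$r'(a)=\int_0^{\min(1,1/a)}v^2q(v,av)\,dv>0,\qquad c'(a)=a\,r'(a).$$

So $f'(c(a))=1/a$. Assumption 1 holds with $a_0=1/\gamma$ whenever ROI binds at an interior level and the budget is slack. Bidding $a^*v$ maximizes $r_t+\lambda Y_t$ pointwise, so the benchmark in (1) bounds the reward of every safe bidding strategy.

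If $d_t$ is revealed, take $\hat m_t(a)$ to be the empirical mean of $(v-\gamma d)\mathbb I\{d\le av\}$, with $\hat m_0=0$. Empirical rewards and costs are monotone in $a$. Hoeffding's inequality on a grid of $O(T)$ levels therefore gives Assumption 2.

For independent uniform $v,d$ and $\gamma>2$, we get $a^*=2/\gamma$, $\lambda=1$ and $\sigma^2=1/(6\gamma)$. Theorem 2 then reads $\mathcal R_0\sim T/(3\gamma V)$.

**Remark 2** *For $k\ge2$, the regret is polynomially below the $\tilde O(\sqrt T)$ guarantees of Feng et al. (2023) and Balseiro et al. (2024). Those works do not need to observe $d_t$ after a loss, and the first does not assume smoothness. Some regularity is necessary: Aggarwal et al. (2025) give a second-price instance in which exact ROI compliance costs $\Omega(\sqrt T)$ against the fluid benchmark.*

### 5.2 First-Price Auctions

In the model of Wang et al. (2023), which Guo et al. (2026) also use, a winning bid $b$ gives reward $v-b$ at cost $b$. Let $v\in(0,1]$, and let $d$ be independent of $v$ with distribution function $G$. Suppose $G$ has a positive $C^1$ density on $[0,1]$ and that $\psi(b)=b+G(b)/G'(b)$ has positive derivative.

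Level $a\in[0,1]$ bids $\psi^{-1}(av)$, the maximizer of $(av-b)G(b)$. Differentiating gives $f'(c(a))=1/a-1$, and we may take $a_0=1/(1+\gamma)$. If ROI binds at an interior level and the budget is slack, Assumption 1 holds with one exception. The exception is that $a^*$ bids $v/(1+\gamma)$ almost surely, as for uniform $G$, in which case the balance has no noise. Implementing these levels requires knowing $G$.

### 5.3 Rectified Virtual Queues

Consider the L2FOB decision rule with exact estimates, read as an optimization over levels. Put $h_\rho=(c-\rho)^+$ and $h_\gamma=(-m)^+$. The rule maximizes

$$J_Q(a)=r(a)-\sum_{i\in\{\rho,\gamma\}}2\big(Q_i+\eta_ih_i(a)\big)\eta_ih_i(a).$$

Both $h_i$ are nondecreasing. If $Q\le Q'$ coordinatewise, then $J_Q-J_{Q'}$ is nondecreasing in $a$. Hence the largest maximizer of $J_{Q'}$ is at most that of $J_Q$. A release therefore requires some queue to decrease, whatever statistic the queues accumulate. Theorem 1(a) applies to every safe version of this rule that drains its queues at most $k$ times, including versions that enforce safety by stopping.

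**Remark 3** *Guo et al. (2026) bound the expected deficit at each time, and also the sum of positive expected violations. The constant level $a^*$ makes both zero, so our lower bounds do not concern those metrics. At $V=0$, our algorithm keeps the expected deficit nonpositive. It makes no claim about the second metric, since it deliberately spends earlier surplus.*

## 6 Conclusion

Under a realized anytime ROI constraint, a queue that never drains forces the product of regret and allowance to be at least $(2-o(1))\lambda\sigma^2T$. Allowing $k$ releases replaces $T/(1+V)$ by its $(k+1)$-st root. For fixed $k\ge1$, our bounds differ by a factor $\log T$ in the range of Theorem 1(b). Closing that gap remains open, as does attaining the same rates with bandit feedback.

## A Related Works

Saving surplus with a safe bid before optimizing is due to Feng et al. (2023), and Aggarwal et al. (2025) extend the idea to non-truthful auctions. Our warm-up is this device. Lucier et al. (2024) keep the ROI constraint at all times, with $\tilde O(T^{7/8})$ regret. Recent results for first-price auctions and general constraints have square-root or slower rates (Deng et al., 2025; Hu et al., 2026; Chiefari et al., 2026). We know of no earlier study of the number of upward adjustments under an ROI constraint.

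One-way controls have been studied elsewhere. Chen and Jasin (2024) design monotone readjustment policies for selling a fixed inventory. Theirs is the closest precedent for our tracking step, but an inventory constraint restricts only the final total. Chen (2021) and Jia et al. (2023) study monotone actions when the difficulty is an unknown optimum. Albrecher et al. (2022) ratchet the payout rate of a Brownian surplus in the opposite direction, under a discounted objective. Geometric grids and root-type rates also occur in batched bandits (Gao et al., 2019). There they come from delayed information, whereas our lower bound holds with full knowledge.

Lemma 4 below is a version of the anti-concentration bounds for controlled martingales of Gurel-Gurevich et al. (2014) and Armstrong and Zeitouni (2016). We include a direct proof.

## B Comparison Table

| Reference | Setting | Regret | ROI violation | Releases |
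|---|---|---|---|---|
| Feng et al. (2023) | truthful, feasibility margin | $O(\sqrt T\log T)$ | none | unrestricted |
| Balseiro et al. (2024) | truthful, smooth | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | unrestricted |
| Guo et al. (2026) | oracle, no margin | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$, expected | see §5.3 |
| Theorem 1 | smooth, ROI binds, oracle | $\tilde\Theta(T^{1/(k+1)})$ | none, in every round | $k$ |
| Theorem 2 | smooth, ROI binds, known | $(2+o(1))\lambda\sigma^2T/V$ | at most $V$, in every round | $0$ |

## C Detailed Proofs

### C.1 Proof of Lemma 1

We first show that a nonnegative process with nonnegative drift is unlikely to be near zero at a prescribed time.

**Lemma 4** *Let $Z_{j+1}=Z_j+d_{j+1}+\xi_{j+1}$, where $d$ is predictable and the $\xi_j$ are martingale differences with $|\xi_j|\le K$ and conditional variance at least $\sigma_0^2$. Let $\tau$ be a stopping time such that $Z_j\ge0$ and $d_{j+1}\ge0$ for $j<\tau$. Put $\alpha=\sigma_0^2/(16K^2)$. For $y\ge1$ and $n\ge1$,*

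$$\mathbb P(\tau\ge n,\ |Z_n|\le y)\le2(y^2/n)^\alpha.$$

*Proof.* Put $A=8K^2$ and $\phi_w(z)=e^{-z^2/(Aw)}$ for $w\ge1$. Use Cauchy–Schwarz, then Hoeffding's lemma and the bound $e^{-x}\le1-x/2$ on $[0,1]$:

$$\begin{aligned}\mathbb E\,\phi_w(z+\xi)&\le\phi_w(z)\big(\mathbb Ee^{-4z\xi/(Aw)}\big)^{1/2}\big(\mathbb Ee^{-2\xi^2/(Aw)}\big)^{1/2}\\&\le\phi_w(z)\,e^{z^2/(2Aw^2)}\,e^{-\alpha/w}\ \le\ e^{-\alpha/w}\phi_{w+1}(z).\end{aligned}$$

For $j<\tau$ we have $\phi_{w+1}(Z_j+d_{j+1})\le\phi_{w+1}(Z_j)$. Iterating backward over $w=y^2,\dots,y^2+n-1$ gives $\mathbb E[\phi_{y^2}(Z_n);\tau\ge n]\le(y^2/n)^\alpha$. Finally, $\phi_{y^2}\ge1/2$ on $[-y,y]$. ∎

**Setup.** Condition on $\mathcal F_{t_i}$, restart the clock and the noise sum at $t_i$, and drop the tildes. Let $x=X_0\ge1$, let $s$ be the number of remaining rounds, and put $u=s/x$. We may assume $s\ge1$.

The next release, or the horizon, comes at the stopping time $\tau\le s$, and $m_1\le\dots\le m_\tau$. Put $s'=s-\tau$ and $u'=s'/X_\tau$. We write $F\lesssim F'$ for $F\le\eta^{-C}F'$. It suffices to prove $u\lesssim\Lambda(1+u')$.

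Except with probability $\eta$, Chebyshev's inequality gives $|M_s-M_\tau|\le K\sqrt{s'/\eta}$. By Cauchy–Schwarz,

$$X_\tau\le X_s+\sqrt{s'\Lambda}+K\sqrt{s'/\eta}\lesssim\Lambda+\sqrt{u'X_\tau\Lambda}.$$

Hence $X_\tau\lesssim\Lambda(1+u')$. It is now enough to establish one of three alternatives:

- **(A)** $u\lesssim X_\tau$. The claim follows at once.
- **(B)** $u^2\lesssim s'$. Then $u^2\lesssim u'X_\tau\lesssim\Lambda(1+u')^2$.
- **(C)** $\tau\le s/2$ and $X_\tau\lesssim x\Lambda$. Then $u\le2u'X_\tau/x\lesssim\Lambda u'$.

Define

$$x_1=\frac{2x+K}{\eta},\qquad n_0=\Big\lceil\frac{(x_1+K)^2}{\eta\sigma_0^2}\Big\rceil,\qquad \mu=\frac{x}{n_0},\qquad x_2=\frac{2K^2\log(2/\eta)}{\mu}.$$

Then $x^2\le n_0\lesssim x^2$, $\ 1/x\lesssim\mu\le1/x$ and $x_2\lesssim x$.

**Case 1: $\mu s\ge16(x+x_2)$.** In this case $s\ge16n_0$.

Stop $M$ when it leaves $(-2x,x_1)$. By optional stopping for $M^2$, it fails to leave by time $n_0$ with probability at most $\eta$. By optional stopping for $M$, it leaves through the top with probability at most $\eta$. Outside these events, $M_n\le-2x$ for some $n\le n_0$.

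If $\tau\ge n_0$, then at this $n$ we have $0\le X_n\le x+nm_{n_0}-2x$. Therefore

$$m_j\ge\mu\qquad\text{for }n_0\le j\le\tau. \tag{6}$$

Apply Ville's inequality to $\exp(\pm zM_n-z^2K^2n/2)$ with $z=\mu/(2K^2)$. Except with probability $\eta$, it gives $|M_n|\le\mu n/4+x_2$ for all $n$.

If $\tau>s/2$, then

$$X_\tau\ge(\tau-n_0)\mu-|M_\tau|-|M_{n_0}|\ge\tfrac34\mu\tau-\tfrac54x-2x_2\ge\tfrac14\mu s.$$

Since $u\lesssim\mu s$, this is (A).

If $\tau\le s/2$, then (6) gives $\tau\le n_0+\Lambda/\mu^2\lesssim x^2\Lambda$. Hence

$$X_\tau\le x+\sqrt{\tau\Lambda}+\mu\tau/4+x_2\lesssim x\Lambda,$$

which is (C).

**Case 2: $\mu s<16(x+x_2)$.** Now $s\lesssim x^2$, and so $u^2\lesssim s$.

Let $h=\lceil s/2\rceil$. Except with probability $\eta$, we have $M_h\le K\sqrt{s/\eta}\lesssim x$. If also $\tau\ge h$, then $0\le X_h\le x+hm_h+M_h$. Hence, for a deterministic $C_1\lesssim1$,

$$m_j\ge-\mu':=-C_1/u\qquad\text{for }h\le j\le\tau. \tag{7}$$

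Choose $C_2\lesssim1$ with $2(9/C_2)^\alpha\le\eta$, and set

$$y=u/C_3,\qquad n=\lceil C_2y^2\rceil,\qquad n'=\lfloor\eta y^2/K^2\rfloor.$$

If $y\ge1$, then $n+n'\le3C_2y^2$. We can therefore choose $C_3\lesssim1$ so that $y\ge1$ implies both $\mu'(n+n')\le y$ and $n+n'\le s/4$.

If $y<1$, then $u\lesssim1\le X_\tau$, which is (A). Otherwise let $h'=s-n-n'\ge h$.

On the $\mathcal F_{h'}$-measurable event $\{\tau\ge h',\,m_h\ge-\mu'\}$, apply Lemma 4 to $Z_j=X_{h'+j}+\mu'j$ with threshold $3y$. Outside a further event of probability $\eta$, either $\tau<h'+n$ or $Z_n>3y$.

If $\tau<h'+n$, then $s'\ge n'+1\ge\eta y^2/K^2$, which is (B).

Otherwise $\tau\ge h'+n$ and $Z_n>3y$. By Kolmogorov's inequality, the noise accumulated during the last $n'$ rounds stays within $\pm y$, except with probability $\eta$. By (7),

$$X_\tau\ge3y-\mu'(n+n')-y\ge y,$$

which is (A).

In either case the exceptional probabilities, including the one in the setup, sum to at most $4\eta$. ∎

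### C.2 Proof of Lemma 2

Line $i$ has slope $\Gamma/y_i-y_i/T$. Since $\ell\log T\le y_i\le T/\log T$, this lies in $[-1/\log T,\,150/\log T]$. Also $P(0)=V$ and $P(T)=\Gamma T/y_k=\Gamma\max\{\theta,\log T\}$.

The AM–GM inequality gives

$$P(t)\ge2\sqrt{\Gamma ts/T}\ge\sqrt{300\,\ell\min(t,s)}.$$

Concavity gives $p_{j+1}\ge P(j+1)-P(j)\ge p_{j+2}$. Summing shows that $\bar P-P$ lies between $0$ and the range of the slopes, which is at most $1$.

For the last claim, delete repeated values of $y_i$. Consecutive ratios remain at most $\theta$. Line $i$ lies below line $i+1$ exactly when $t/s\le y_iy_{i+1}/(\Gamma T)$. There are three kinds of line.

- A line with nonnegative slope, other than the last, is used only for $t\le\theta y_i^2/\Gamma$. Its slope is at most $\Gamma/y_i$, so it contributes at most $\Gamma\theta+1$ to $\sum_t p_t^2$.
- A line with negative slope is not the first, because $V^2\le\Gamma T$. It is used only for $s\le\theta\Gamma T^2/y_i^2$. Its slope has magnitude at most $y_i/T$, so it contributes at most $\Gamma\theta+1$.
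- The last line, if its slope is nonnegative, contributes at most $T\Gamma/y_k=P(T)$. ∎

### C.3 Proof of Lemma 3

Write $s_j=T-j$. By Azuma's inequality and a union bound, with probability at least $1-1/T$, the following hold for all $j<t<T$:

$$|M_t-M_j|\le\sqrt{\ell(t-j)},\qquad \Big|\sum_{i<t}\frac{s_t\,\xi_{i+1}}{s_i-1}\Big|\le\sqrt{\ell\min(t,s_t)},\qquad \sum_{i\le t}\big(c_i-c(a_i)\big)\le\sqrt{\ell T}.$$

For the middle bound, the squared weights sum to at most $2\min(t,s_t)$. Work on this event and on the event of Assumption 2.

Define the look-ahead error $H_t=E_t+s_t(m_{t+1}-p_{t+1})$. Direct calculation gives

$$\frac{H_t}{s_t}=m_{t+1}-\mu_t-\sqrt{\ell/s_t},\qquad \frac{E_{t+1}}{s_t-1}-\frac{E_t}{s_t}=\frac{H_t/s_t+\xi_{t+1}}{s_t-1}. \tag{8}$$

We prove the lemma by induction on $t$, together with the bound

$$-\sqrt{\ell/s_t}-2\varepsilon_t\le H_t/s_t\le0 \tag{9}$$

at active times. Assume all claims before time $t$, and write $s=s_t$.

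**Tracking error.** Since $E_0=0$, (8) and (9) give

$$|E_t|\le\sqrt{\ell\min(t,s)}+3\sum_{j<t}\frac{s}{s_j-1}\sqrt{\frac{\ell}{\min(j+1,s_j)}}.$$

If $t\le T/2$, the second term is at most $6\sqrt{\ell t}$. If $t>T/2$, the indices with $j+1\le T/2$ contribute at most $(2s/T)\cdot6\sqrt{\ell T/2}\le6\sqrt{\ell s}$. The other indices contribute at most $3s\sqrt\ell\sum_{n\ge s}n^{-3/2}\le9\sqrt{\ell s}$. This proves (4).

**No early stop.** We have $X_0=V\ge\gamma$. For $t\ge1$, Lemma 2 and (4) give $X_t=\bar P(t)+E_t\ge\sqrt\ell\ge\gamma$. By (2) and (5), total spending so far is at most

$$Tc(a^*)+C\sum_{j\le t}|m_j|+\sqrt{\ell T}=Tc(a^*)+o(T)<B-1.$$

So the algorithm continues whenever $s>\ell\log T$, which we now assume.

**The next level.** We have $|\mu_t|\le|p_{t+1}|+17\sqrt{\ell/s}\le\delta$. The level in $[a_-,a_+]$ with drift $\mu_t$ belongs to the set defining $A_t$. Every level in that set has drift at least $\mu_t-2\varepsilon_t$. Hence

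$$A_t\ge a_-,\qquad \mu_t-2\varepsilon_t\le m(A_t)\le\mu_t.$$

It follows that $a_-\le a_{t+1}\le A_t$, and so $m_{t+1}\ge\mu_t-2\varepsilon_t$. By (8), this is the lower bound in (9).

Let $j\le t$ be the last time with $a_{j+1}=A_j$. Then $H_j\le-\sqrt{\ell s_j}$. Both the level and the planned slope are constant over rounds $j+1,\dots,t+1$. Therefore

$$H_t=H_j+M_t-M_j\le-\sqrt{\ell s_j}+\sqrt{\ell(t-j)}\le0.$$

This proves (9). Finally, $m_{t+1}=p_{t+1}+(H_t-E_t)/s$ gives (5). ∎

### C.4 Proof of Theorem 2

Fix $\epsilon\in(0,1/10)$ and put $\sigma_\pm^2=(1\pm\epsilon)\sigma^2$. Choose $\delta$ small enough for two properties. First, $D\le\epsilon m$ on $[a_-,a^*]$. Second, at every level in $[a_-,a_+]$ and for $0\le z\le4\delta/\sigma^2$,

$$-zm+\sigma_-^2z^2/2\le\log\mathbb Ee^{-zY}\le-zm+\sigma_+^2z^2/2. \tag{10}$$

This is possible because $Y$ is bounded and its variance is continuous.

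**Upper bound.** Put $\underline X_t=\min_{j\le t}X_j$ and $x_0=\max\{\sigma_+^2/\delta,K/\epsilon^2\}$. In round $t+1$, play the level in $[a_-,a^*]$ with drift $\sigma_+^2/\underline X_t$. Abstain for good once $\underline X_t\le x_0$ or less than one unit of budget remains.

This rule is safe and never releases. Since $c(a_t)\le c(a^*)<\rho$, it stops for lack of budget with probability $e^{-\Omega(T)}$.

Let $y_j=(1-\epsilon)^jV$, and suppose $y_j\ge x_0$. When the balance is first at or below $y_j$, it is at least $y_j-K$. From then on the rule either abstains or has drift at least $\sigma_+^2/y_j$. By (10), $e^{-2X_t/y_j}$ is then a supermartingale. So the conditional probability of falling to $y_{j+1}$ is at most

$$e^{-2\epsilon+2K/y_j}\le e^{-2\epsilon(1-\epsilon)}\le(1-\epsilon)^\beta,\qquad \beta:=2(1-\epsilon)^2>1.$$

Hence $\mathbb P(\underline X_T\le y)\le\big(y/((1-\epsilon)V)\big)^\beta$ for $x_0\le y\le V$. In particular, the rule abstains with probability $o(1/V)$. Moreover,

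$$\mathbb E\frac1{\max(\underline X_T,x_0)}=\frac1V+\int_{x_0}^V\frac{\mathbb P(\underline X_T\le y)}{y^2}\,dy\le\frac{2+O(\epsilon)}V.$$

In an active round, $\nu^*-r(a_t)\le(\lambda+\epsilon)m_t\le(\lambda+\epsilon)\sigma_+^2/\max(\underline X_T,x_0)$. Also $\lambda V=o(T/V)$. The regret is therefore at most $(2+O(\epsilon)+o(1))\lambda\sigma^2T/V$.

**Lower bound: the potential.** For $x,g>0$, define

$$U(x,g)=g\,\Psi\Big(\frac{gx}{\sigma_-^2}\Big),\qquad \Psi(w)=\begin{cases}2/w,&w\le1,\\1+e^{2-2w},&w\ge1.\end{cases}$$

We need three properties.

1. *$U$ is nondecreasing in $g$.* We have $U=(\sigma_-^2/x)\,w\Psi(w)$ with $w=gx/\sigma_-^2$. The function $w\Psi(w)$ is constant for $w\le1$. For $w\ge1$, its derivative is $1-(2w-1)e^{2-2w}\ge0$.
2. *$2\sigma_-^2/x\le U(x,g)\le g+2\sigma_-^2/x$.* This follows from $2\le w\Psi(w)\le w+2$.
3. *$\Psi(w)$ is a convex increasing function of $e^{-2w}$.* Its derivative with respect to $e^{-2w}$ is $e^{2w}/w^2$ for $w\le1$ and $e^2$ for $w\ge1$. This derivative is positive, continuous and nonincreasing in $w$.

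**Lower bound: the submartingale.** Fix a safe rule with no releases, and put

$$g_t=\max\{m(\max(a_t,a_-)),\,V^{-2}\}\in(0,\delta].$$

The sequence $g_t$ is nondecreasing. Let $\tau$ be the first $t$ at which $a_{t+1}<a_-$, or $X_t\ge V/\epsilon$, or $t=\lfloor\epsilon T\rfloor$.

For $t<\tau$ we have $m_{t+1}\le g_{t+1}$, and

$$\mathbb E\big[e^{-2g_{t+1}Y_{t+1}/\sigma_-^2}\mid\mathcal F_t\big]\ge1.$$

This follows from (10) if $a_{t+1}\le a_+$, and from Jensen's inequality otherwise. By properties 1 and 3, $U(X_t+\epsilon V,g_{t+1})$ is a submartingale up to $\tau$. Optional stopping and property 2 give

$$\frac{2\sigma_-^2}{(1+\epsilon)V}\le\mathbb Eg_{\tau+1}+\frac{2\epsilon\sigma^2}{V}+\frac{2\sigma^2}{\epsilon V}\,\mathbb P(X_\tau<V/\epsilon). \tag{11}$$

We claim that

$$\mathbb Eg_{\tau+1}\ge(2-O(\epsilon)-o(1))\,\sigma^2/V. \tag{12}$$

We may assume $\mathbb Eg_{\tau+1}\le2\sigma^2/V$. Then Markov's inequality gives $\mathbb P(a_{\tau+1}<a_-)\le2\sigma^2/(\delta V)\to0$.

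Up to time $\tau$, the balance lies in $[0,\bar x]$, where $\bar x=V/\epsilon+K$. While the level exceeds $a^*$, the quantity $(\bar x-X_t)^2$ gains at least $\sigma_0^2$ per round in expectation. After the level has fallen to $a^*$ or below, $X_t^2$ does so until time $\tau$. Thus $\mathbb E\tau\le2\bar x^2/\sigma_0^2=o(T)$, and $\mathbb P(\tau=\lfloor\epsilon T\rfloor)\to0$. The probability in (11) therefore tends to zero, which proves (12).

**Lower bound: from drift to regret.** Since $X_\tau\ge0$, $D\ge0$ and the level never rises,

$$\mathbb E[L\mid\mathcal F_\tau]\ge\mathbb E\Big[\sum_{t>\tau}\big(\nu^*-r(a_t)\big)\,\Big|\,\mathcal F_\tau\Big]\ge(T-\tau)\big(\nu^*-r(a_{\tau+1})\big).$$

If $g_{\tau+1}>V^{-2}$, then

$$\nu^*-r(a_{\tau+1})\ge\nu^*-r(\max(a_{\tau+1},a_-))\ge\lambda g_{\tau+1}.$$

Otherwise we use $L\ge0$. Together these give

$$\mathrm{Regret}(T)\ge(1-\epsilon)\lambda T\,\big(\mathbb Eg_{\tau+1}-V^{-2}\big).$$

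Insert (12), let $T\to\infty$, and then let $\epsilon\to0$. ∎
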